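# Bidding Wars in Highest-Rate Multi-user Scheduling: A Sharp Heavy-Traffic Delay Penalty on ON/OFF Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the uplink scheduler of Salodkar, Karandikar and Borkar, each user bids the rate that would be optimal if it were alone, and the highest bid is served. A user raises its Lagrange multiplier while its delay constraint is violated. We show that this feedback can act in the wrong direction, even when the value functions are known exactly. We consider identical users in heavy traffic, with ON/OFF channels, bounded arrivals that are sometimes zero, and a peak rate $R\ge2$ that a lone user would not need. We prove a lower bound on the steady-state backlog under any rule for choosing bids. The scheme attains this bound with a small common multiplier, but a large multiplier gives a strictly larger backlog. Consequently, with positive probability, the multipliers run to their cap and permanently violate constraints that the scheme could have met. The worst-case violation factor in this regime is exactly $R$. With spare peak power and a sufficiently steep Shannon power function, the mean dynamics of a common multiplier can instead be trapped where meeting the constraints costs arbitrarily many times the necessary power.

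## I. INTRODUCTION

A wireless transmitter saves energy by sending slowly and by waiting for a good channel. Both measures add delay [3]. For a single user, one Lagrange multiplier controls this tradeoff: a larger multiplier buys a shorter queue with more power. The correct value can be learnt by raising the multiplier whenever the queue exceeds its target [2].

Salodkar, Karandikar and Borkar [1] carry this method over to a shared uplink. Each user solves its own single-user problem and bids the resulting rate, and the base station serves the highest bid. They argue that the multipliers perform gradient ascent on a concave function [1, Lemma 2]. They also argue that the constraints are met when capacity suffices, and that the resulting power vector is Pareto optimal.

In this paper, we ask how much of this can hold when the value functions are learnt perfectly. The difficulty is that a bid sets both a rate and a priority. When multipliers are small, a user with a short queue bids slightly below the peak and yields to longer queues. When they are large, almost everyone bids the peak, and the base station can no longer tell the queues apart. Delay then rises, which pushes the multipliers up further. We call this a *bidding war*.

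### A. Related Work

*1) Coupled Learning and Bidding:* Per-user value functions and multipliers are also used for OFDMA scheduling in [4]. Recent work shows that average-reward value learning can be destabilized by unequal update frequencies [5]. The failure studied here is different, because it persists with exact value functions.

In standard power control, the distributed iteration converges to a unique fixed point whenever the targets are feasible [6]. In the mean field auction of [7], equilibrium bids reproduce longest-queue-first scheduling. Bistable multiplier dynamics are known in advertising auctions [8]. We are not aware of an earlier result of this kind for the scheduler of [1].

*2) Delay on ON/OFF Channels:* The longest connected queue (LCQ) policy is due to [9]. Neely [10] showed that ignoring queue lengths can cost a factor of order $N$ in delay with $N$ users. Thresholds are a classical way to pool queues using little information [11]. In our setting, even a threshold can be signalled only by giving up rate.

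We use quadratic test functions, as in [12], [13]. Our constants have the form of the mean of a symmetric reflected Brownian motion [14]. To justify them for the discrete system, we pass to the limit in the stationary equation, as in [15], and adapt the logarithmic test function idea of Reiman and Williams [16].

### B. Our Contributions

All results concern identical users, ON/OFF channels and exact value functions, under assumptions (A1) and (A2) of Section II. Let $\epsilon$ be the distance of the load from the capacity at peak rate $R$. We obtain explicit constants $\Phi_R<\Phi_1$ with the following properties as $\epsilon\to0$.

1) Every highest-bid protocol has steady-state total backlog at least $(\Phi_R-o(1))/\epsilon$, even if the users know all the queues (Theorem 1).
2) The scheme of [1] attains this bound with a suitably small common multiplier. With a large one it does strictly worse. For arrivals in batches of $R$, its backlog is then $(\Phi_1+o(1))/\epsilon$ (Theorem 2).
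3) For constraints between the two backlogs, the multiplier recursion ends in a bidding war with positive probability (Theorem 3). The violation factor is below $R$, and no smaller constant is valid (Corollary 1).
4) With a higher peak rate and a steep power function, the mean dynamics of a common multiplier can be trapped at an arbitrarily large multiple of the necessary power (Theorem 4).

Sections II and III give the model and the problem. Section IV describes a single user's bids. Section V contains the main results, Section VI evaluates them on an example, and Section VII concludes.

## II. SYSTEM MODEL

There are $N\ge2$ identical users, and at most one transmits in a slot. The queue of user $i$ evolves as

$$Q^i_{n+1}=Q^i_n-U^i_n+A^i_{n+1},$$

where $U^i_n$ is the number of packets sent. The arrivals are bounded integers with mean $\gamma$. We write $W=\sum_iQ^i$.

A channel is ON with probability $p\in(0,1)$ and OFF with probability $\eta=1-p$. Arrivals and channels are mutually independent and i.i.d. across users and slots. Nothing can be sent on an OFF channel. On an ON channel, sending $u\in\{0,\dots,\hat R\}$ packets costs power $P(u)$. Here $P(0)=0$, and the increments $\Delta_u=P(u)-P(u-1)$ are positive and strictly increasing. This is the model of [1] with two channel gains, the smaller of which cannot carry a packet at peak power.

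The highest bidder transmits at the rate it bid, and ties are broken uniformly. If $n$ users make the same positive bid when ON and nobody outbids them, each is served with probability

$$g(n)=\frac{1-\eta^n}{n}=\int_\eta^1x^{n-1}\,dx .$$

Fix an integer $R\ge2$ and let

$$\epsilon=R(1-\eta^N)-N\gamma>0 .$$

We take $\hat R=R$ unless stated otherwise, so that $\epsilon$ is the spare capacity. We assume the following.

**(A1)** $Rg(N)<(R-1)p$. Thus a lone user does not need rate $R$. This holds whenever $Np\ge2$.

**(A2)** As $\epsilon\downarrow0$, the arrival laws are supported on a fixed finite set and converge to a law with positive mass at $0$. We denote its variance by $\sigma^2$, which is necessarily positive.

Throughout, $\epsilon$ is small. Unless stated otherwise, the positive constants $c,C$ do not depend on $\epsilon$, the bids or $P$.

## III. PROBLEM FORMULATION

Each user wishes to minimize its power while keeping its mean queue length at most $\delta$. By Little's law, this is a delay constraint.

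### A. The Scheme with Exact Value Functions

For a multiplier $\lambda>0$, the single-user post-decision value function solves

$$V(q)+\beta=\mathbf E\Big[\lambda Y+\eta V(Y)+p\min_{0\le u\le\min(Y,\hat R)}\{P(u)+V(Y-u)\}\Big],\quad Y=q+A. \tag{1}$$

We take the usual solution, obtained as a vanishing-discount limit [17]. It is nondecreasing and convex, because the discounted Bellman operator preserves both properties. It is $O(1+q^2)$, because $\gamma<p\hat R$, so that peak-rate transmission clears a backlog $q$ at expected cost $O(1+q^2)$. We use no other properties of $V$.

A user with backlog $y$ and an ON channel bids $b_\lambda(y)$, the largest minimizer in (1) at $Y=y$. The bids at $\lambda=0$ play no role below. The multipliers follow

$$\lambda^i_{n+1}=\Gamma\big[\lambda^i_n+e_n(Q^i_n-\delta)\big], \tag{2}$$

where $\Gamma$ projects onto $[0,\mathcal K]$. The step sizes are nonincreasing, with $\sum e_n=\infty$ and $\sum e_n^2<\infty$. This is the scheme of [1] with the value functions at equilibrium, as its two time scale analysis supposes.

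### B. General Bidding Protocols

A *protocol* chooses in each slot a vector $\mathbf b$ of integers $0\le b_i\le\min(Q^i,\hat R)$. User $i$ bids $b_i$ if ON and $0$ if OFF. The vector may depend on all current queues, on the whole past and on shared randomness. It may not depend on the current channels, the tie-break or the future.

We evaluate protocols in steady state. That is, $(\mathbf Q_n,\mathbf b_n)$ is stationary and $\mathbf EW<\infty$. Define

$$\rho=p\eta^{N-1},\qquad \kappa=\frac{1-\eta^N-N\rho}{(N-1)\rho},$$

$$v=N\sigma^2+R^2\eta^N(1-\eta^N),\qquad w=N\sigma^2+R^2(1-\eta^N),$$

$$\Phi_k=\frac v2+\frac{(N-1)w}{2(1+k\kappa)}. \tag{3}$$

The numerator of $\kappa$ is the probability that at least two channels are ON. Hence $\kappa>0$, and $\Phi_k$ is strictly decreasing in $k$.

## IV. THE BIDS OF A SINGLE USER

A *threshold bid function* has the form $b(y)=\#\{j:t_j\le y\}$, with integers $1=t_1<t_2<\dots<t_{\hat R}$.

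*Lemma 1:* Let $\hat R\ge R$. Then $b_\lambda$ is a threshold bid function, and

$$t_R\le R+\hat R\Delta_R/\lambda,\qquad t_j-t_{R-1}\ge c(\Delta_j-\Delta_{R-1})/\lambda\quad(R\le j\le\hat R).$$

If $\lambda\ge\Delta_j$, every minimizer in (1) is at least $\min(Y,j)$.

*Proof:* Let $d(q)=V(q+1)-V(q)$. By convexity, the increment of the minimum in (1) from $y$ to $y+1$ is the $(y+1)$th smallest of the numbers $\Delta_1,\dots,\Delta_{\hat R},d(0),d(1),\dots$. Call it $\tilde d(y)$. Then

$$d(q)=\lambda+\eta\,\mathbf Ed(q+A)+p\,\mathbf E\tilde d(q+A). \tag{4}$$

Since $\tilde d\ge\min(\Delta_1,d(0))$, we get $d(0)\ge\lambda+\Delta_1$. This proves the last assertion. Since $\tilde d(y)\ge d(y-\hat R)$ for $y\ge\hat R$, we also get $d(q)\ge\lambda+d(q-\hat R)$ for $q\ge\hat R$. Hence $d(q)\ge\lambda(q+1)/\hat R$.

Let $n_j=\#\{q:d(q)<\Delta_j\}$. Then $n_1=0$ and $n_j\le\hat R\Delta_j/\lambda$. We have $b_\lambda(y)\ge j$ exactly when $y\ge j$ and $d(y-j)\ge\Delta_j$. So $t_j=j+n_j$, which gives the first bound.

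For the second bound, let $a(q)=(d(q)-\Delta_{R-1})^+$, with $a(q)=0$ for $q<0$. The description of $\tilde d$ gives $\tilde d(y)\le\Delta_{R-1}+a(y-R+1)$. By (4),

$$a(q)\le\lambda+\mathbf Ea(q+\xi)\quad(q\ge0),\qquad \xi=A-(R-1)1_{\{\mathrm{ON}\}}.$$

By (A1), $\mathbf E\xi\le-c$. Given $q>q'\ge-1$, run a random walk with steps $\xi$ from $q$ until it is at most $q'$. The stopping time has exponential tails and mean at most $C(q-q')$. As $a$ is nondecreasing and grows polynomially, optional stopping gives

$$a(q)\le a(q')+C\lambda(q-q').$$

Take $q=n_j$ and $q'=n_{R-1}-1$. Then $a(q')=0$, $a(q)\ge\Delta_j-\Delta_{R-1}$ and $q-q'\le t_j-t_{R-1}$. ∎

Thus a small multiplier produces a long range of backlogs on which the bid is $R-1$. When $\hat R=R$, a multiplier of at least $\Delta_R$ produces the bid $\min(y,R)$.

## V. ANALYSIS OF THE MULTI-USER SCHEME

### A. A Lower Bound for All Protocols

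*Theorem 1:* Uniformly over protocols, $\epsilon\,\mathbf EW\ge\Phi_R-o(1)$. If all bids lie in $\{0,R\}$, then $\epsilon\,\mathbf EW\ge\Phi_1-o(1)$.

The reason is that service can be moved towards a user only by wasting capacity. Let $s_i=s_i(\mathbf b)$ be the mean number of packets sent by user $i$, given $\mathbf b$. Let $\bar s=Rg(N)$ be its value at $\mathbf b=R\mathbf 1$. Define the waste $\omega$ and the residuals $r^k_j$ by

$$\omega=N\bar s-\sum_is_i,\qquad r_j^k=\frac{k\kappa}{N}\,\omega-(s_j-\bar s).$$

All of these vanish at $\mathbf b=R\mathbf 1$.

*Lemma 2:* Let $\mathbf b\ne R\mathbf 1$.

(a) $\rho\le\omega\le R$.

(b) $r^R_j\ge0$ for all $j$. If some $b_i=0$, then $r^R_j\ge R\kappa\rho/N$ for all $j$.

(c) If all $b_i\in\{0,R\}$, then $r^1_j\ge0$ for all $j$.

(d) If one user bids $R-\theta$ and all others bid $R$, then each of the others has $r^k_j=(k\theta-R)\kappa\rho/N$.

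*Proof:* The ratio

$$\frac{g(l)-g(l+1)}{\eta^l-\eta^{l+1}}=\frac1{p\eta}\int_\eta^1(1-x)(x/\eta)^{l-1}dx$$

increases with $l$ and equals $\kappa/N$ at $l=N-1$. Therefore $g(n)-g(N)\le\frac\kappa N(\eta^n-\eta^N)$ for $1\le n<N$, with equality at $n=N-1$.

Let $n<N$ be the number of users with $b_i=R$. Each of them has $s_j=Rg(n)$. Every other user has $s_j\le Rp\eta^n\le Rg(\max(n,1))$. Hence

$$s_j-\bar s\le\frac{R\kappa}N(\eta^n-\eta^N)\quad\text{for all }j.$$

With probability $\eta^n-\eta^N$, some channel is ON but these $n$ users are all OFF. At least one packet of capacity is then wasted, so $\omega\ge\eta^n-\eta^N\ge\rho$. A user with $b_i=0$ is the only ON user with probability $\rho$, which adds at least $(R-1)\rho$ to this bound. This proves (a) and (b).

In case (c), $\omega=R(\eta^n-\eta^N)$. In case (d), $\omega=\theta\rho$ and $s_j-\bar s=R\kappa\rho/N$. ∎

*Lemma 3:* Every protocol has $\Pr(\mathbf b\ne R\mathbf 1)\le\epsilon/\rho$. For any $t$, let $z_i=Q^i-t$ and $Z=\sum_iz_i$. For $k\in\{1,R\}$, uniformly over protocols and $t$,

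$$\epsilon\,\mathbf EZ=\Phi_k+\frac N{1+k\kappa}\,\mathbf E\sum_jz_jr^k_j+o(1), \tag{5}$$

$$\mathbf E[W\omega]=\epsilon\,\mathbf EW-v/2+o(1). \tag{6}$$

*Proof:* An integrable increment of a stationary sequence has mean zero, by truncation and dominated convergence. Given $(\mathbf Q,\mathbf b)$, the drift of $z_i$ is $\bar s-s_i-\epsilon/N$, and that of $Z$ is $\omega-\epsilon$. So $\mathbf E\omega=\epsilon$, and Lemma 2(a) gives the first claim.

Now take $f=\frac12\sum_iz_i^2+\frac{k\kappa}{2N}Z^2$. The first-order part of its drift is

$$-\epsilon\,\frac{1+k\kappa}N\,Z+\sum_jz_jr_j^k .$$

When $\mathbf b=R\mathbf 1$, the increments of $z_i$ and $Z$ have second moments $v_1+o(1)$ and $v+o(1)$, where $v_1=\sigma^2+R^2g(N)(1-g(N))$. The other bid vectors have probability $O(\epsilon)$, and increments are bounded. The second-order part therefore has mean $(N^2v_1+k\kappa v)/(2N)+o(1)$. Since $N^2v_1=v+(N-1)w$, we obtain (5). The same calculation for $W^2/2$ gives (6). ∎

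*Proof of Theorem 1:* Use (5) with $t=0$, together with Lemma 2(b) for $k=R$ and Lemma 2(c) for $k=1$. ∎

### B. Backlog as a Function of the Multiplier

*Theorem 2:* Let all users bid according to $b_\lambda$, where $\lambda=\lambda(\epsilon)$ and $\lambda/\epsilon\to\infty$.

(a) $\limsup\epsilon\,\mathbf EW\le\Phi_1$.

(b) If $\lambda\to0$, then $\epsilon\,\mathbf EW\to\Phi_R$.

(c) If $\lambda\ge\Delta_R$, then $\liminf\epsilon\,\mathbf EW>\Phi_R$. If, in addition, arrivals are multiples of $R$, then $\epsilon\,\mathbf EW\to\Phi_1$.

In the next four lemmas, all users share a threshold bid function, which may depend on $\epsilon$. Put $z_i=Q^i-t_R$. Call user $i$ *low* if $z_i<0$, and let $m$ be the number of low users.

*Lemma 4:* Let $\hat R\ge R$. The queues have a unique stationary law, and $\mathbf E\|z\|^l\le C_l\epsilon^{-l}$ for every integer $l\ge1$.

*Proof:* Within a bid vector, a higher bid has a higher rate and at least as large a probability of winning. So $z_i\ge z_j$ implies $s_i\ge s_j$.

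The $n=N-m$ users that are not low receive mean service at least $Rg(n)\ge\gamma+\epsilon/N$ per user. A low user can send only if these $n$ users are OFF and some low user is ON. This has probability $Ng(N)-ng(n)\le mg(N)$. The low users therefore receive at most $(R-1)g(N)\le\gamma-c$ per user. Chebyshev's sum inequality, applied within each group, gives

$$\sum_iz_i^+(\gamma-s_i)\le-\frac\epsilon N\sum_iz_i^+,\qquad \sum_iz_i^-(\gamma-s_i)\ge c\sum_iz_i^- . \tag{7}$$

For small $\epsilon$, the drift of $\|z\|^{l+1}$ is thus at most

$$-(l+1)\frac\epsilon N\|z\|^l+C_l(1+\|z\|^{l-1}).$$

The empty state is reachable from every state and has a self-loop, since $t_1=1$ and $\Pr(A=0)>0$. Foster's criterion and its moment bound [18, Ch. 11 and 14] complete the proof. ∎

We return to $\hat R=R$, so that $\mathbf b\neq R\mathbf 1$ exactly when $m\ge1$.

*Lemma 5:* $\mathbf E\sum_iz_i^-\le C\epsilon$ and $\mathbf E[Z^2;m\ge1]\le C/\epsilon$.

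*Proof:* Suppose $z_i<R$. With probability $\rho\Pr(A=0)$, user $i$ alone is ON and it receives no arrival. It is then low in the next slot. Hence $\Pr(\min_iz_i<R)\le C\Pr(m\ge1)\le C\epsilon$.

By (7), the drift of $\sum_i(z_i^-)^2$ is at most $-2c\sum_iz_i^-+C1_{\{\min_iz_i<R\}}$. This gives the first bound.

The zero mean drift of $Z^3$ gives

$$\mathbf E[Z^2\omega]\le\epsilon\,\mathbf EZ^2+C(1+\mathbf E|Z|)\le C/\epsilon .$$

Since $\omega\ge\rho$ when $m\ge1$, the second bound follows. ∎

*Lemma 6:* $\Pr(m\ge2)=o(\epsilon)$.

*Proof:* Let $x=\epsilon z$. Let $\pi_\epsilon$ be the law of $x$, and let

$$\mu_\epsilon(\cdot)=\epsilon^{-1}\Pr\big((x,\mathbf b)\in\cdot\,,\ m\ge1\big).$$

By Lemmas 3–5, these measures are tight and have bounded mass. Consider any subsequence along which they converge weakly to $\pi$ and $\mu$. By Lemma 5, both limits are supported on $x\ge0$. Under $\mu$, we have $\mathbf b\ne R\mathbf 1$, and $b_i<R$ implies $x_i=0$.

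For $f\in C_c^\infty(\mathbb R^N)$, expand the zero mean drift of $f(x)$ to second order and divide by $\epsilon^2$. In the limit,

$$\int Lf\,d\pi+\int\sum_i(\bar s-s_i(\mathbf b))\,\partial_if\,d\mu=0, \tag{8}$$

where

$$L=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j-\frac1N\sum_i\partial_i .$$

Here $\Sigma$ is the limiting covariance of the queue increments at $\mathbf b=R\mathbf 1$. It is invariant under permutations of the users, and $\Sigma\succeq\sigma^2I$.

We first show that $\pi(x_i=0)=0$. Apply (8) to $\chi(x)h^2\phi(x_i/h)$, where $\chi$ and $\phi$ are smooth with compact support and $\phi''(0)=1$. As $h\downarrow0$, bounded convergence leaves only $\frac12\Sigma_{ii}\int_{x_i=0}\chi\,d\pi=0$.

Next, fix a set $K$ containing two distinct users $i,j$, and let $x_K=\sum_{l\in K}x_l$. Under $\Sigma$, the linear forms $x_K$ and $x_i-x_j$ are uncorrelated. Choose $\alpha,\alpha'>0$ that scale them to unit variance, and put

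$$\zeta=h+\alpha x_K+\sqrt{-1}\,\alpha'(x_i-x_j),\qquad F_h=\frac{\mathrm{Re}(\zeta-\zeta\log\zeta)}{\log(1/h)} .$$

The function $F_h$ is smooth in a neighborhood of the orthant. It is harmonic in $\zeta$, so the second-order part of $L$ annihilates it. Its gradient is

$$\nabla F_h=\frac{-\alpha\log|\zeta|\;\mathbf 1_K+\alpha'\arg\zeta\;(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})}{\log(1/h)} .$$

On a compact subset of the orthant, $h\le|\zeta|\le C$, and $\zeta=h$ where $x_K=0$. Thus, as $h\downarrow0$, $F_h\to0$ uniformly there, and $\nabla F_h\to\alpha\mathbf 1_K1_{\{x_K=0\}}$ pointwise and boundedly.

Apply (8) to $\chi F_h$, modified away from the orthant to be smooth. Here $\chi\ge0$ is smooth, with compact support in $\{x_l>0\text{ for all }l\notin K\}$. The $\pi$-integral tends to zero because $\pi(x_K=0)=0$. We are left with

$$\int_{x_K=0}\chi\sum_{l\in K}(\bar s-s_l)\,d\mu=0 .$$

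On the support of $\chi$, the users outside $K$ bid $R$ and so have $s_l\ge\bar s$. The sum in the integrand is therefore at least $\omega\ge\rho$. It follows that $\mu$ gives no mass to points whose set of zero coordinates is exactly $K$.

This holds for every $K$ with $|K|\ge2$. Hence $\mu$ gives no mass to bid vectors with two or more entries below $R$. As $\mathbf b$ is discrete, $\epsilon^{-1}\Pr(m\ge2)\to0$ along the subsequence, which was arbitrary. ∎

*Lemma 7:* If $\epsilon t_R\to0$, then $\limsup\epsilon\,\mathbf EW\le\Phi_1$. If also $t_R-t_{R-1}\to\infty$, then $\epsilon\,\mathbf EW\to\Phi_R$.

*Proof:* Use (5) with $t=t_R$, noting that $\epsilon\,\mathbf EW=\epsilon\,\mathbf EZ+o(1)$. The residuals are bounded, so by Lemma 5 the low users contribute $O(\epsilon)$. If $B\subseteq\{m\ge1\}$ has probability $o(\epsilon)$, then Lemma 5 and the Cauchy–Schwarz inequality give

$$\mathbf E\Big[\sum_jz_j^+;B\Big]\le\mathbf E[|Z|;B]+C\epsilon\le\big(C\Pr(B)/\epsilon\big)^{1/2}+C\epsilon\to0 .$$

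For the first claim, take $B=\{m\ge2\}$. Outside $B$, Lemma 2(d) gives $r_j^1\le0$ for every user that is not low.

For the second, add to $B$ the event that some $b_i\le R-2$. This requires $z_i^->t_R-t_{R-1}$, so it has probability $o(\epsilon)$ by Lemma 5 and Markov's inequality. Outside $B$, Lemma 2(d) gives $r_j^R=0$ for every user that is not low. ∎

*Proof of Theorem 2:* Parts (a) and (b) follow from Lemmas 1 and 7.

In part (c), the bid is $\min(Q^i,R)$. By (6) and Theorem 1, $\mathbf E[W\omega]\ge\Phi_R-v/2-o(1)$. Therefore $\mathbf E[W;\min_iQ^i<R]\ge c$.

From a state with $Q^i<R$, the next value of $Q^i$ is zero with probability at least $\rho\Pr(A=0)$, and $W$ falls by at most $R$. Since $\Pr(\min_iQ^i<R)\le\epsilon/\rho$, stationarity gives $\mathbf E[W;\min_iQ^i=0]\ge c'>0$ for small $\epsilon$. The strict inequality now follows from Lemma 2(b) and (5) with $t=0$ and $k=R$.

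If arrivals are multiples of $R$, so are the stationary queues, and all bids lie in $\{0,R\}$. Theorem 1 and part (a) then give the limit $\Phi_1$. ∎

*Remark 1:* If the mean field of (2) were the gradient of a concave function, the total backlog would be nonincreasing in a common multiplier. Theorem 2 shows that it is not. The single-user argument behind [1, Lemma 2] therefore does not extend to several users.

### C. The Bidding War

Let $Q^*$ be the stationary mean backlog of a user when all users bid $\min(y,R)$.

*Theorem 3:* Suppose $\mathcal K>\Delta_R$ and $\delta<Q^*$. Start (2) with empty queues and zero multipliers. With positive probability, every multiplier converges to $\mathcal K$ and every user's time-average backlog converges to $Q^*$.

*Proof:* Suppose that all channels stay OFF until slot $T$. Suppose also that each user receives arrivals until its backlog reaches a fixed $q_0>\delta$, and no more until slot $T$. This event has positive probability. Since $\sum e_n=\infty$, for all large $T$ it leaves every multiplier equal to $\mathcal K$ at slot $T$.

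Let $\tilde{\mathbf Q}_n$, $n\ge T$, be the chain with bids $\min(y,R)$, started at $q_0\mathbf 1$ and driven by the same subsequent randomness. By Lemma 1, the actual queues equal $\tilde{\mathbf Q}_n$ as long as all multipliers stay at least $\Delta_R$.

In the rest of this proof, constants may depend on $\epsilon$ and $q_0$, but not on $T$. The chain has bounded increments, and by (7) the norm $\|z\|$ has uniformly negative drift outside a finite set. Hence its moments are bounded uniformly in time. Also, the Poisson equation $H-\Pi H=Q^i-Q^*$, where $\Pi$ is its kernel, has a solution of polynomial growth [18, Ch. 15 and 17]. Writing $H_n=H(\tilde{\mathbf Q}_n)$, we have

$$\sum_{n=T}^{l}e_n(\tilde Q^i_n-Q^*)=\sum_{n=T}^le_n\big(H_{n+1}-\Pi H(\tilde{\mathbf Q}_n)\big)+\sum_{n=T}^le_n(H_n-H_{n+1}).$$

Apply Doob's inequality to the first sum on the right and summation by parts to the second. The series converges almost surely, and the supremum of the absolute partial sums has $L^2$ norm at most $C(\sum_{n\ge T}e_n^2)^{1/2}$. So, for large $T$, with conditional probability at least $1/2$ these suprema are below $(\mathcal K-\Delta_R)/2$ for all users.

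While the multipliers stay at least $\Delta_R$, recursion (2) gives

$$\mathcal K-\lambda^i_n=\max_{T\le l\le n}\sum_{j=l}^{n-1}e_j(\delta-\tilde Q^i_j).$$

On the event just described, the right side is below $\mathcal K-\Delta_R$ for all $n$. By induction, the multipliers never fall below $\Delta_R$. The right side also tends to zero, because the centered series converges and $\sum e_j(\delta-Q^*)=-\infty$. The ergodic theorem gives the time averages. ∎

*Corollary 1:* Let $R\ge2$ and $\mathcal K>\Delta_R$.

(a) For every system of Section II and all small $\epsilon$, there is an interval of constraints $\delta<Q^*$ that the scheme meets with the fixed common multiplier $\sqrt\epsilon$. For each of them, (2) ends in a bidding war with positive probability.

(b) For small $\epsilon$, if any protocol meets the constraint $\delta$ for all users, then $Q^*<R\delta$.

(c) For every $r<R$, there are a system and a constraint as in (a) with $Q^*>r\delta$.

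*Proof:* Part (a) follows from Theorems 2 and 3. Part (b) follows from Theorem 1, Theorem 2(a) and

$$\frac{\Phi_1}{\Phi_R}\le\frac{1+R\kappa}{1+\kappa}<R .$$

For (c), let $p=a/N$ with $a\ge2$, and let each arrival be either $0$ or $R$. Then $v\le2R^2$ and $w\ge R^2(1-e^{-a})$. As $N\to\infty$, we have $\kappa\to\kappa_a=(e^a-1-a)/a$, and so

$$\frac{\Phi_1}{\Phi_R}\to\frac{1+R\kappa_a}{1+\kappa_a}.$$

This tends to $R$ as $a\to\infty$. Fix $a$ and $N$ with $\Phi_1/\Phi_R>r$. Take $\delta=\Phi/(N\epsilon)$ with $\Phi$ slightly above $\Phi_R$, and apply Theorem 2 with $\epsilon$ small. ∎

### D. The Power Cost with Spare Peak Power

The systems above are stable, but they do not satisfy the sufficient condition (30) of [1], which here reads $N\gamma<p\hat R$. We now allow any fixed $\hat R>R$, so that this condition can hold. We use the Shannon power function of [1], normalized to $P(u)=M^u-1$. Here $\log_2M$ is the packet size in bits per channel use.

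*Theorem 4:* Let $\hat R>R$, and fix a sufficiently small $\epsilon$. There are $\delta$ and $c_0>0$, independent of $M$, such that the following hold for all large $M$.

(a) The common multiplier $\sqrt\epsilon\,\Delta_R$ meets all constraints strictly, with total power at most $M^R$.

(b) Every common multiplier in $[\Delta_R,2\Delta_R]$ violates all constraints. Every common multiplier of at least $\Delta_{\hat R}$ meets them strictly.

(c) If all multipliers are at least $\Delta_R$ and all constraints are met, the total power is at least $c_0M^{R+1}$. This allows unequal multipliers and any stationary randomization among the minimizers in (1).

*Proof:* Choose $\Phi$ strictly between $\Phi_R$ and the lower limit in Theorem 2(c), and put $\delta=\Phi/(N\epsilon)$. Then $\delta<Q^*$ for small $\epsilon$.

We use the following observation, with $\epsilon$ fixed. Suppose that a sequence of steady states is tight, and that its bids agree with a fixed threshold bid function with probability tending to one. Then every limit point of the queue laws is invariant for that bid function. The laws therefore converge to its unique stationary law.

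(a) Let $\lambda=\sqrt\epsilon\,\Delta_R$. For $M\ge2$, Lemma 1 gives

$$t_R\le R+\hat R/\sqrt\epsilon,\qquad t_R-t_{R-1}\ge c/\sqrt\epsilon,\qquad t_{R+1}\ge cM .$$

Lemma 7 holds for arbitrary sequences of bid functions. So, for small $\epsilon$, every threshold bid function with peak $R$ that satisfies the first two bounds has mean backlog below $\delta$ per user. For fixed $\epsilon$ there are finitely many such functions, and $\min(b_\lambda,R)$ is one of them.

By Lemma 4, all moments under $b_\lambda$ are bounded uniformly in $M$. Bids above $R$ thus have probability $O(M^{-\hat R-1})$. The observation and uniform integrability give the claim about the constraints. The total power is at most $M^R-1+O(1/M)$.

(b) For $\lambda\in[\Delta_R,2\Delta_R]$, Lemma 1 gives $b_\lambda(y)=\min(y,R)$ for $y<cM$. As in (a), the mean backlog tends to $Q^*>\delta$, uniformly in $\lambda$.

For $\lambda\ge\Delta_{\hat R}$, the bid is $\min(y,\hat R)$. A user with backlog at least $\hat R$ then has $s_i\ge\hat Rg(N)\ge\gamma+g(N)$. The drift of $(Q^i)^2$ bounds its mean backlog by a constant independent of $\epsilon$, which is below $\delta$ for small $\epsilon$.

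(c) By Lemma 1, $b_i\ge\min(Q^i,R)$ for every user. Steady states that meet the constraints are tight. Suppose that $\Pr(\max_ib_i>R)\to0$ along a sequence of them. The observation and Fatou's lemma would give $Q^*\le\delta$, a contradiction. So this probability is at least some $c_1>0$, and the total power is at least $pc_1(M^{R+1}-1)$. ∎

*Remark 2:* Let $\bar Q(\lambda)$ be a user's mean backlog at a common multiplier $\lambda$, and let $\mathcal K>\Delta_{\hat R}$. The limiting o.d.e. of (2) for a common multiplier is $\dot\lambda=\bar Q(\lambda)-\delta$. By (b), it cannot leave $[\Delta_R,\Delta_{\hat R}]$. At any point of this interval that meets the constraints, every user spends at least $c_0M$ times the power it spends in (a). Such points are not within any universal factor of Pareto optimality. We do not analyze the stability of this trap under unequal perturbations of the multipliers.

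## VI. NUMERICAL ILLUSTRATION

We evaluate (3) for $N=20$ users and three-bit bids ($R=7$), the sizes used in [1]. We take $p=0.1$ and arrivals of either $0$ or $7$ packets. Then $\kappa\approx2.37$. The entries below are heavy-traffic limits, not simulation results.

| Regime | $\lim\epsilon\,\mathbf EW$ |
|---|---|
| Multiplier $\sqrt\epsilon$, optimal among bidding protocols | $\Phi_7\approx1.40R^2$ |
| Bidding war | $\Phi_1\approx5.32R^2$ |

The war multiplies delay by about $3.8$. It also sends every packet at the peak rate, which has the highest energy per packet.

For comparison, the centralized LCQ policy is MaxWeight for this model and has heavy-traffic constant $v/2\approx0.47R^2$ [12]. For such batch arrivals with $Np$ fixed, (3) gives $\Phi_R/(v/2)=1+\Theta(N/R)$. By Theorem 1, no redesign of the bids can remove this second gap.

## VII. CONCLUSIONS

We have determined the smallest heavy-traffic backlog that highest-rate bidding allows for identical users on ON/OFF channels, under (A1) and (A2). The single-user bids of [1] attain it. The multiplier recursion, however, can settle in a bidding war that misses attainable constraints by a factor approaching $R$. Spare peak power can turn this loss of delay into an unbounded loss of power. Both effects occur with exact value functions, so more accurate learning does not remove them. It remains open how likely a war is for practical step sizes, and what the sharp factor is for general fading.

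## REFERENCES

[1] N. Salodkar, A. Karandikar and V. S. Borkar, "A stable on-line algorithm for energy efficient multi-user scheduling," arXiv:0908.3269, 2009.

[2] N. Salodkar, A. Bhorkar, A. Karandikar and V. S. Borkar, "An on-line learning algorithm for energy efficient delay constrained scheduling over a fading channel," *IEEE J. Sel. Areas Commun.*, 2008.

[3] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[4] Y. Cui and V. K. N. Lau, "Distributive stochastic learning for delay-optimal OFDMA power and subband allocation," arXiv:1005.0075, 2010.

[5] D. Antrobius and S. Zhang, "On the divergence of differential temporal difference learning without local clocks," arXiv:2605.06874, 2026.

[6] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

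[7] M. Manjrekar, V. Ramaswamy and S. Shakkottai, "A mean field game approach to scheduling in cellular systems," *Proc. IEEE INFOCOM*, 2014.

[8] R. Paes Leme, G. Piliouras, J. Schneider, K. Spendlove and S. Zuo, "Complex dynamics in autobidding systems," *Proc. ACM EC*, 2024.

[9] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

[10] M. J. Neely, "Order optimal delay for opportunistic scheduling in multi-user wireless uplinks and downlinks," *IEEE/ACM Trans. Netw.*, 2008.

[11] F. P. Kelly and C. N. Laws, "Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling," *Queueing Systems*, 1993.

[12] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, 2012.

[13] S. T. Maguluri and R. Srikant, "Heavy traffic queue length behavior in a switch under the MaxWeight algorithm," *Stochastic Systems*, 2016.

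[14] J. G. Dai and J. M. Harrison, "Reflected Brownian motion in an orthant: Numerical methods for steady-state analysis," *Ann. Appl. Probab.*, 1992.

[15] A. Braverman, J. G. Dai and M. Miyazawa, "Heavy traffic approximation for the stationary distribution of a generalized Jackson network: The BAR approach," *Stochastic Systems*, 2017.

[16] M. I. Reiman and R. J. Williams, "A boundary property of semimartingale reflecting Brownian motions," *Probab. Theory Related Fields*, 1988.

[17] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Operations Research*, 1989.

[18] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
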